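# On the Price of Passive Evaluation Points in Global Optimization of Univariate Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov modifies Piyavskii's algorithm by rounding each evaluation point to a point of the optimal passive strategy. It is shown that this can multiply the number of evaluations by 5 or divide it by 4, and that both factors are sharp. The best guaranteed ratio between the number of evaluations and the size of a smallest saw-tooth cover is then determined. It is 4 for arbitrary algorithms, and remains 4 if they must never do worse than the passive strategy. It is 5 for algorithms which use passive points only, and for sequentially optimal ones. All results concern deterministic algorithms and hold up to additive constants. The Lipschitz constant may be attained, and the step of the passive strategy is assumed to divide the length of the interval.

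**Key words.** Global optimization, Lipschitz function, passive strategy, competitive ratio, lower bound.

## 1. Introduction

Let $f$ be a function on $[a,b]$ of which it is only known that

$$|f(x)-f(y)|\le L|x-y| \qquad (x,y\in[a,b]). \tag{1}$$

Its maximum $f^*$ is sought with a guaranteed error of at most $\varepsilon$. Evaluations at $x_1,\dots,x_k$ give the incumbent value $f_{\rm opt}=\max_i f(x_i)$ and the *saw-tooth cover* $F(x)=\min_i\{f(x_i)+L|x-x_i|\}$, with maximum $F_{\rm opt}$. An *algorithm* $A$ is a deterministic rule for choosing evaluation points, stopped as soon as $F_{\rm opt}-f_{\rm opt}\le\varepsilon$. We write $n_A(f)$ for its number of evaluations.

We assume throughout that $N=L(b-a)/2\varepsilon$ is an integer, $N\ge2$, and rescale so that

$$L=1,\qquad \varepsilon=\tfrac12,\qquad [a,b]=[-\tfrac12,N-\tfrac12].$$

The optimal *passive strategy* evaluates $f$ at the *passive points* $0,1,\dots,N-1$. No algorithm needs fewer than $N$ evaluations in the worst case (Ivanov [5], Sukharev [10]).

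The part of $F$ between consecutive evaluation points $x<x'$ is a *tooth* with *basis points* $x,x'$. Its *height* and *peak point* are

$$h=\tfrac12\big(f(x)+f(x')+x'-x\big),\qquad m=\tfrac12\big(x+x'+f(x')-f(x)\big). \tag{2}$$

Several algorithms share the following form, ties being broken in any way.

SAW-TOOTH SCHEME

*Initialization*

evaluate $f$ at two starting points;

*Refinement of the cover*

While $F_{\rm opt}-f_{\rm opt}>\frac12$ do

&emsp;select a highest tooth, with peak point $m$;

&emsp;split it by evaluating $f$ at a point $p$ between its basis points;

&emsp;update $F$, $F_{\rm opt}$ and $f_{\rm opt}$

EndWhile.

The algorithm $P$ of Piyavskii [7] and Shubert [9] starts at $a,b$ and takes $p=m$. Timonov [11] and Schoen [8] suggest using passive points instead. Hansen, Jaumard and Lu [3, Section 4] regard this as an improvement in theory and in practice: it gives the optimal worst case, and saves about 6% of the evaluations in experiments. We denote by $T$ the quicker of their two implementations, in which $p$ is an integer nearest to $m$, started at $0$ and $N-1$.

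To see how far such an improvement can go, we compare algorithms function by function. Let $n_B(f)$ be the least number of points whose saw-tooth cover does not exceed $f^*+\varepsilon$. Every algorithm needs $n_B(f)$ evaluations, and $n_B(f)+1$ suffice if $f$ is known in advance. The *ratio* of $A$ is the infimum of the numbers $r$ such that $n_A(f)-r\,n_B(f)$ is bounded above, uniformly in $N$ and in $f$ satisfying (1).

Following Danilin [2], Hansen, Jaumard and Lu [4] prove the sharp bound $4n_B+1$ for Piyavskii's algorithm. This leaves open whether another algorithm has a smaller ratio. Lower bounds for individual functions are given by Bachoc, Cesari and Gerchinovitz [1] and by Zhao [12]. They apply even to algorithms tailored to $f$, so they cannot exceed $n_B(f)+1$ and do not decide the question.

Call $A$ *worst-case optimal* if $n_A(f)\le N$ for all $f$. Call it *sequentially optimal* if, at every stage of every run, it minimizes the worst-case number of further evaluations given the data obtained. This is Sukharev's notion [10], in the form suited to a fixed tolerance. We obtain the following values.

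| Class of deterministic algorithms | Least ratio | Attained by |
|---|---|---|
| all | 4 | $P$ |
| worst-case optimal | 4 | $W$ |
| using passive points only | 5 | $T$ |
| sequentially optimal | 5 | $S$ |

Thus no implementation of Timonov's idea matches Piyavskii's ratio, although the worst-case guarantee which motivates it can be had at no cost in ratio. Algorithms $S$ and $W$ are defined in the next section. The lower bounds, which are the main result, are proved in Section 3, and the upper bounds in Section 4. In Section 5 we compare $T$ directly with $P$.

## 2. Evaluation Points

Let $U=\{x\in[a,b]:F(x)>f_{\rm opt}+\frac12\}$, with $U=[a,b]$ before the first evaluation. An algorithm stops when $U$ is empty. The set $U$ never grows, and an evaluation at $p$ removes $[p-\frac12,p+\frac12]$ from it. The first lemma is the classical covering argument behind the optimality of the passive strategy.

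**LEMMA 1.** *The least number of further evaluations which guarantees termination is the least number $M$ of closed unit intervals covering $U$.*

*Proof.* It suffices to evaluate $f$ at the centres of these intervals, which may be taken in $[a,b]$. Conversely, the function $\min\{F,f_{\rm opt}\}$, or $0$ if there are no data, agrees with the data. For this function an evaluation at $p$ removes nothing outside $[p-\frac12,p+\frac12]$. □

Call an algorithm *integral* if it chooses integer points as long as all values observed are integers. Algorithms using passive points only are obviously integral.

**COROLLARY 1.** *Every sequentially optimal algorithm is integral.*

*Proof.* Assume inductively that the previous points and values are integers. Then $U$ is a union of intervals with endpoints in $\frac12+\mathbb Z$, and its total length is $M$. Let $p$ be the next point. By sequential optimality and the proof of Lemma 1, $[p-\frac12,p+\frac12]$ and $M-1$ other unit intervals cover $U$. They must therefore tile its closure, and $p$ is an integer. □

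Both $S$ and $W$ follow the saw-tooth scheme and start at $0$ and $N-1$. From then on, $U$ lies between these two points. Under a tooth with basis points $x<x'$ and height $h>f_{\rm opt}+\frac12$, it consists of an interval $(u,v)$ centred at $m$, with

$$u\ge x+\tfrac12,\qquad v\le x'-\tfrac12,\qquad \ell:=v-u=2(h-f_{\rm opt})-1. \tag{3}$$

For lower teeth put $\ell=0$.

*Rule $S$.* Take $p=m$ if $\ell<1$, and $p=u+\lfloor \ell/2\rfloor+\frac12$ otherwise.

In the second case $[p-\frac12,p+\frac12]\subset[u,v]$, and

$$2|p-m|\le\min\{1,\ell-1\}. \tag{4}$$

*Rule $W$.* Each tooth has an integer *budget*, equal to $N-2$ for the first tooth. If the selected tooth has budget $\mu$, with $2^j\le\mu<2^{j+1}$, take

$$p=\max\{m,\ v-(\mu-2^j)-\tfrac12\}.$$

Give the budget $2^j-1$ to the new left tooth and $\mu-2^j$ to the new right tooth.

Rule $W$ projects the preferred point onto a set of points which are safe in the worst case. Oliveira and Takahashi [6] use this principle for root finding.

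**LEMMA 2.** *Algorithm $S$ is sequentially optimal. Algorithm $W$ is well defined and worst-case optimal, and it takes $p=m$ except possibly in the rightmost tooth.*

*Proof.* Each starting point lowers $M$ by at least one. Afterwards $M=\sum\lceil\ell\rceil$, summed over the teeth, because by (3) no unit interval meets two of the intervals $(u,v)$. Rule $S$ either removes $(u,v)$ or leaves pieces of lengths at most $\lfloor\ell/2\rfloor$ and $\ell-\lfloor\ell/2\rfloor-1$. So $M$ decreases at every step, and Lemma 1 applies.

For $W$ we show that $\ell\le\mu$ for every tooth, so that a selected tooth has $\mu\ge1$. This holds for the first tooth. After a split, the right piece of $(u,v)$ has length at most $\mu-2^j$ by the choice of $p$. The left piece, if any, has length at most

$$p-\tfrac12-u=\max\{\tfrac12(\ell-1),\ \ell-\mu+2^j-1\}\le2^j-1 .$$

The total budget drops by one at each split, so $n_W\le N$.

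If $\mu=2^{j+1}-1$, then $v-(\mu-2^j)-\frac12=v-\mu/2\le m$. Hence $p=m$, and both new budgets equal $2^j-1$. By induction, every tooth except the rightmost has a budget of the form $2^i-1$. □

## 3. Lower Bounds

**THEOREM 1.** *Let $A$ be any deterministic algorithm and $0<r<4$, or let $A$ be integral and $0<r<5$. There are $c>0$ and $N_0$, depending only on $r$, such that for every $N\ge N_0$ some piecewise linear function $g$ satisfying (1) has*

$$n_A(g)\ge r\,n_B(g)+cN .$$

*Proof.* Put $w=1$ in the first case and $w=2$ in the second. We use functions $f_Z=-\operatorname{dist}(\cdot,Z)$, where $Z$ is a finite union of disjoint closed intervals, called *flats*. The open intervals between flats are *valleys*. An adversary builds $Z$ during the run. It promises that a flat contains a given evaluation point, but fixes the position of that flat only after one more evaluation. Each valley so created will cost the algorithm $w+3$ evaluations, and a best cover only one.

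Say that $x$ *covers* the points of

$$I(x)=\big[x-\tfrac12-\operatorname{dist}(x,Z),\ x+\tfrac12+\operatorname{dist}(x,Z)\big].$$

Since $f_Z\le0$, an algorithm can stop on $f_Z$ only when its evaluation points cover $[a,b]$. If $x$ lies in a flat, $I(x)$ has length 1. If $x$ lies in a valley, $I(x)$ extends at most $\frac12$ beyond that valley.

*Step 1: the adversary.* Choose an integer $K\geq1$ with

$$\theta:=1-\frac r{w+3}-\frac rK>0 .$$

Define $Q_K=20$ and $Q_j=(Q_{j+1}+3)^2$ for $0\le j<K$. Let $J=\lfloor N/(Q_0+3)\rfloor$, and assume $J\ge3$. Initially $Z$ consists of $[a,0]$, $[N-1,b]$ and $J-1$ flats of length $w+1$ with integer endpoints, leaving $J$ valleys of length at least $Q_0$.

In each initial valley the adversary plays $K$ rounds, independently of the other initial valleys. After $j$ rounds it holds an *active valley* $(\alpha,\beta)$ and a number $R\ge1$ such that

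- $\beta-\alpha\ge Q_jR$;
- every previous evaluation point in $(\alpha,\beta)$ is within $R$ of $\alpha$ or $\beta$.

At first the initial valley is active and $R=1$. For $j<K$, the next round begins when $A$ chooses a point $p\in(\alpha,\beta)$. Two cases arise.

(a) The point $p$ is within $R\sqrt{Q_j}$ of $\alpha$ or $\beta$. The adversary answers $f_Z(p)$, multiplies $R$ by $\sqrt{Q_j}$ and ends the round.

(b) Otherwise it answers $0$, and we call $p$ an *anchor*. It waits for the next evaluation point $y\ne p$ in $(\alpha,\beta)$, called a *probe*. Assume $y<p$; the other case is the mirror image. Let $\tau=0$ if $w=2$. If $w=1$, let $\tau=4^{-i}$, where $i-1$ flats have been added so far in the whole interval. The adversary adds to $Z$ the flat $[\beta',\beta'+w+1]$, where

$$\beta'=\begin{cases}p+\tau-w-1&\text{if }\ \frac12(\alpha+p-1)\le y\le p-3,\\ p-\tau&\text{otherwise.}\end{cases} \tag{5}$$

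This flat contains $p$, at distance $\tau$ from one of its ends. The adversary answers $f_Z(y)$ for the new set $Z$. The valley $(\alpha,\beta')$ is now *finished* and never changes again. The valley $(\beta'+w+1,\beta)$ becomes active, and the round ends.

Repeated points receive the same answer, and all other points $x$ receive the current value $f_Z(x)$.

Both cases preserve the two conditions on the active valley, since $\sqrt{Q_j}-3=Q_{j+1}$. All valleys have length at least 20. A new flat is at distance more than $2R$ from $\alpha$ and $\beta$. It therefore leaves $f_Z$ unchanged outside $(\alpha,\beta)$ and within $R$ of its ends, and it gives $f_Z(p)=0$.

If some anchor never receives a probe, give it the flat with $\beta'=p-\tau$. Then all answers are values of $f_Z$ for the final set $Z$. For $w=2$, induction shows that all evaluation points, all answers and all ends of valleys are integers.

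If $A$ does not stop on $f_Z$, there is nothing to prove. Suppose it stops after $n$ evaluations. Between two rounds the midpoint of $(\alpha,\beta)$ is not covered. While a probe is awaited, the midpoint of $(\alpha,p)$ is not covered. So all rounds are completed, and

$$n\ge KJ. \tag{6}$$

*Step 2: each finished valley contains a point covered by no anchor and no probe.* Consider $(\alpha,\beta')$ as in case (b). Any other probe lies in its own finished valley or within $\frac14$ of it, and covers nothing in $(\alpha,\beta')$. The only relevant anchors are $p$ and the anchor, if any, of the flat ending at $\alpha$.

Let $\sigma$ be the value of $\tau$ used for that earlier flat, or $\sigma=\frac12$ if it is an initial flat. Its anchor covers nothing to the right of $\alpha+\frac12-\sigma$. Moreover

$$w+\sigma-\tau>1, \tag{7}$$

since $\sigma>\tau$ if $w=1$, and $\tau=0$ if $w=2$. Recall that $p-\alpha>20$. There are three possibilities.

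(i) $2y<\alpha+p-1$. The right end of $I(y)$ is at most $2y-\alpha+\frac12<p-\frac12$. Take a point slightly to the left of $p-\frac12$.

(ii) $2y\ge\alpha+p-1$ and $y\le p-3$. Then $y\le\beta'$. By (5) and (7), the left end of $I(y)$ is at least

$$2y-\beta'-\tfrac12\ \ge\ \alpha+w-\tau-\tfrac12\ >\ \alpha+\tfrac12-\sigma .$$

Take a point slightly to the right of $\alpha+\frac12-\sigma$.

(iii) $y>p-3$. Then $I(y)$ lies to the right of $p-7$. Take the point $\alpha+1$.

*Step 3: counting evaluations.* In each finished valley, mark the point found in Step 2. In each added flat $[e,e+w+1]$, mark the $w$ points $e+1,\dots,e+w$. These are at distance at least 1 from both ends of the flat. Every anchor or probe lies in a valley or within $\frac14$ of one, so it covers none of them.

No evaluation point $x$ covers two marked points. If $x$ lies in a valley, it can cover only the marked point of that valley. If $x$ lies in a flat, $I(x)$ has length 1. Marked points are more than 1 apart, except for two in the same flat when $w=2$. In that case $x$ is an integer, and $I(x)$ contains no other integer.

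Let $s$ be the number of rounds of type (b). Anchors and probes account for $2s$ evaluations, and the marked points require $(w+1)s$ others. Hence

$$n\ge(w+3)s. \tag{8}$$

*Step 4: a function with a small cover.* We end with the usual device of hiding a cone under the saw-tooth cover (see e.g. [12]). The midpoint of an initial flat of length $w+1$ can be covered only from within that flat. So at least two evaluations return $0$, and $f_{\rm opt}=0$ after $n-1$ evaluations. At that time $F_{\rm opt}>\frac12$. If $w=2$, then $F_{\rm opt}$ is a multiple of $\frac12$, so $F_{\rm opt}\ge1$. In both cases $F(z)\ge w/2$ at some point $z$. Let

$$g(x)=\max\{f_Z(x),\ w/2-|x-z|\}.$$

This function agrees with $f_Z$ at the first $n-1$ evaluation points, so $n_A(g)\ge n$. Its maximum is $g^*=w/2$.

Let $Z'$ be the union of $Z$ and $[z-w/2,z+w/2]\cap[a,b]$. It has at most $J+s+1$ valleys, on which $g=-\operatorname{dist}(\cdot,Z')$. An evaluation of $g$ at the midpoint of such a valley gives a bound of at most $g^*+\frac12=(w+1)/2$ on the valley and up to distance $(w+1)/2$ beyond it. These midpoints thus also take care of every flat of length $w+1$ between two valleys.

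There remain at most two extreme flats of length $\frac12$, and the flat of $Z'$ containing $z$, of length at most 5. Seven further points suffice for them. By (6) and (8),

$$n_B(g)\le J+s+8\le\frac nK+\frac n{w+3}+8 .$$

Therefore $n_A(g)-r\,n_B(g)\ge\theta n-8r\ge\theta KJ-8r$, and $J$ grows linearly with $N$. □

The term $cN$ shows that the constants 4 and 5 cannot be lowered even if an additive term $o(N)$ is allowed.

## 4. Upper Bounds

Consider a run of $P$, $W$, $T$ or $S$ with evaluation points $x_1,\dots,x_n$. It is finite, by Lemma 2 for $W$ and $S$, and because the points are more than $\frac12$ apart for $P$ and $T$. We may assume $n\ge3$. Let $H$ be the height of the last tooth split. Then $H\ge f^*$, every tooth split has height at least $H$, and $f(x_i)<H-\frac12$ for $i<n$. Define

$$\lambda(x)=x-H+f(x),\qquad \rho(x)=x+H-f(x),\qquad \gamma(x,x')=\lambda(x')-\rho(x).$$

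By (1), $\lambda$ and $\rho$ are nondecreasing. Also

$$\lambda(x_i)<x_i-\tfrac12,\qquad\rho(x_i)>x_i+\tfrac12\qquad(i<n). \tag{9}$$

By (2), a tooth with basis points $x<x'$ has $\gamma(x,x')=2(h-H)$ and $2m=\rho(x)+\lambda(x')$. If it is split at $p$, then

$$\rho(x)\le m\le\lambda(x'),\qquad\gamma(x,p)-\gamma(p,x')=2(p-m). \tag{10}$$

Let $z_1<\dots<z_{n_B}$ be the points of a best cover. They divide $[a,b]$ into $n_B+1$ closed *sections*. As this cover does not exceed $H+\frac12$, we have $\gamma(z_j,z_{j+1})\le1$, $\lambda(z_1)\le a+\frac12$ and $\rho(z_{n_B})\ge b-\frac12$. Since $\lambda$ and $\rho$ are monotone and $\lambda(x)\le x\le\rho(x)$,

$$\gamma(x,x')\le1\quad\text{whenever $x\le x'$ lie in the same section.} \tag{11}$$

The bound for $P$ in the next theorem is that of [4], apart from the additive constant. The new point is that it survives the safeguard in $W$.

**THEOREM 2.** *For every $f$ satisfying (1), $n_P\le4n_B$ and $n_W\le\min\{N,4n_B\}$.*

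*Proof.* Consider all teeth of height at least $H$ created by the first $n-1$ evaluations. They form a binary tree, which contains the $n-2$ teeth that are split.

A split at the peak point gives two teeth of equal height. By Lemma 2, a node with exactly one child can therefore occur only for $W$, in a rightmost tooth split at $p>m$. By (10) that child is the left one. The new rightmost tooth is then lower than $H$ and is never split. So at most one node has exactly one child, and the number of nodes is at most twice the number of leaves.

Let two leaves have basis points $x<x'\le y<y'$. Then

$$\gamma(x,y')\ge\rho(y)-\lambda(x')\ge\rho(x')-\lambda(x')>1 .$$

By (11), no section contains both bases. The first section contains no base of a leaf, since there $\lambda(x')\le a+\frac12<\rho(x)$, and the last section is symmetric. Every base not contained in a section has some $z_j$ in its interior. So there are at most $(n_B-1)+n_B$ leaves, and $n-2\le4n_B-2$. The bound $n_W\le N$ is in Lemma 2. □

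We turn to $T$ and $S$, for which $|p-m|\le\frac12$ at every split. Rank $x_1,\dots,x_{n-1}$ from left to right, and call $x_3,\dots,x_{n-1}$ *inner points*. An inner point is *terminal* if both teeth it creates are lower than $H$. These teeth are never split. So the neighbours of a terminal point are the basis points of the tooth it splits, and were evaluated before it. In particular, two neighbours are never both terminal.

Call an inner point *short* if it is chosen by $S$ with $\ell<1$. Algorithm $T$ has no short points. A short point removes all of $(u,v)$, so it is terminal. By (3) and the rules, neighbours are more than $\frac12$ apart, and at least 1 apart unless one of them is short. These properties and (4) are symmetric, so the mirror images of the following arguments are also valid.

**LEMMA 3.** *Let $p_0<p_1<p_2$ be consecutive inner points, with $p_0$ not terminal. Then $\rho(p_0)\le p_1+\frac12$. If $p_2$ is not short, then also $\rho(p_0)<p_2-\frac12$.*

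*Proof.* Suppose $p_1$ was evaluated before $p_0$. It is then the right basis point of the tooth split at $p_0$. One of the two new teeth has $\gamma\ge0$, so $\gamma(p_0,p_1)\ge-1$ by (10). Hence $\rho(p_0)\le\lambda(p_1)+1<p_1+\frac12$.

Otherwise the tooth split at $p_1$ has basis points $p_0$ and some $x'$, and $\rho(p_0)\le m\le p_1+\frac12$. If equality holds throughout, then also $\lambda(x')=p_1+\frac12$, and $p_1$ is terminal by (9).

This proves the first inequality, which is strict unless $p_1$ is terminal. If $p_1$ is terminal, (10) gives $\rho(p_0)\le\lambda(p_2)<p_2-\frac12$. If it is not terminal and $p_2$ is not short, then $\rho(p_0)<p_1+\frac12\le p_2-\frac12$. □

**LEMMA 4.** *Let $p_0<\dots<p_k$ be consecutive inner points, with $k\ge4$ and $p_0,p_k$ not terminal. Then $\gamma(p_0,p_k)>1$.*

*Proof.* If $p_4$ is terminal, then $k\ge5$ and

$$\lambda(p_k)\ge\lambda(p_5)\ge\rho(p_3)>p_3+\tfrac12>p_1+\tfrac32\ge\rho(p_0)+1 .$$

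Otherwise, by monotonicity, we may take $k=4$. If $p_2$ is not short, Lemma 3 and its mirror image give $\rho(p_0)<p_2-\frac12$ and $\lambda(p_4)>p_2+\frac12$, as required. This completes the proof for $T$.

Let $p_2$ be short. It splits a tooth with basis points $p_1,p_3$, so $\gamma(p_1,p_3)\ge0$. By symmetry, assume $p_1$ was evaluated after $p_3$. The tooth split at $p_1$ then has basis points $x\le p_0$ and $p_3$. Neither $p_0$ nor $p_1$ is terminal, so (4) holds for both.

Let $p$ be the later of $p_0,p_1$, and let $\delta=H-f_{\rm opt}>\frac12$ just before $p$ is evaluated. If the tooth split at $p$ has $\gamma=\gamma'$ and peak point $m$, then (3) and (4) give

$$2|p-m|\le\gamma'+2\delta-2. \tag{12}$$

As $H-f(p_3)\ge\delta$, the mirror image of Lemma 3 gives $\lambda(p_4)\ge p_3-\frac12\ge\lambda(p_3)+\delta-\frac12$. It remains to show that $\gamma(p_0,p_3)>\frac32-\delta$.

If $p=p_1$, then $x=p_0$ and $\gamma'=\gamma(p_0,p_3)$. By (9) and (12),

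$$0\le\gamma(p_1,p_3)=\tfrac12\gamma'-(p_1-m)-(H-f(p_1))<\gamma'+\delta-\tfrac32 .$$

If $p=p_0$, then $\gamma'\le\gamma(x,p_1)\le\gamma(p_1,p_3)+1$ by monotonicity and (10). As $p_0$ is not terminal, (10) and (12) give

$$\gamma(p_0,p_1)\ge-2|p_0-m|\ge1-2\delta-\gamma(p_1,p_3).$$

Since $H-f(p_1)\ge\delta$,

$$\gamma(p_0,p_3)=\gamma(p_0,p_1)+2(H-f(p_1))+\gamma(p_1,p_3)\ge1>\tfrac32-\delta .\qquad\square$$

**THEOREM 3.** *For every $f$ satisfying (1), $n_T\le5n_B+9$ and $n_S\le5n_B+9$.*

*Proof.* Assign each inner point to a section containing it. This gives at most $n_B+1$ nonempty groups of consecutive points. Discard the first point of each group if it is terminal, and likewise the last.

Neighbours are not both terminal. So at most one point is discarded at each junction of two groups, and at most $n_B+2$ in all. For the same reason, what remains of a group begins and ends with points which are not terminal. By (11) and Lemma 4 it has at most four points. Hence $n-3\le4(n_B+1)+n_B+2$. □

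**COROLLARY 2.** *The least ratio of a deterministic algorithm is 4, and it is attained by a worst-case optimal algorithm. The least ratio is 5 among deterministic algorithms using passive points only, and also among sequentially optimal ones.*

*Proof.* Theorem 1 and Corollary 1 give the lower bounds. Lemma 2 and Theorems 2 and 3 show that $W$, $T$ and $S$ attain them. □

## 5. Comparison of Timonov's and Piyavskii's Algorithms

The ratios 4 and 5 are close, but on a given function the two algorithms can differ as much as these ratios permit. Rounding errors may accumulate until one algorithm evaluates $f$ almost only at the points of a best cover, while the other misses them.

**THEOREM 4.** *For every $f$ satisfying (1), $n_T\le5n_P+9$ and $n_P\le4n_T$. For every $q=2^k$, $k\ge1$, and however ties are broken, there are*

*(a) an instance with $n_T\ge5q$ and $n_P\le q+10$;*

*(b) an instance with $n_P\ge4q$ and $n_T\le q+9$.*

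*Proof.* The inequalities follow from Theorems 2 and 3, as $n_B\le\min\{n_P,n_T\}$.

Formulas (2) remain valid if the basis points are replaced by other points of the graph lying on the two sides of the tooth. In both examples $f$ has slope $1$ on $[a,0]$ and slope $-1$ on $[N-1,b]$, so the first teeth of $P$ and $T$ have the same sides.

We use one more remark. Suppose the sides of a tooth meet the graph at $\xi<\xi'$, and

$$f(x)=\max\{f(\xi)-(x-\xi),\ f(\xi')-(\xi'-x)\}\qquad(\xi\le x\le\xi'). \tag{13}$$

After a split at $p\in[\xi,\xi']$, one new tooth has height $f(\xi)$ or $f(\xi')$. The two heights differ by $|p-m|$, so both are at most

$$\max\{f(\xi),f(\xi')\}+|p-m|. \tag{14}$$

(a) Let $y_i=96q/2^i$ for $0\le i\le4$, and $N-1=y_0$. On $[0,y_4]=[0,6q]$, let $f$ have period 6 and interpolate linearly the points

$$(0,-\tfrac12),\ (1,0),\ (\tfrac32,\tfrac12),\ (2,0),\ (3,-\tfrac12),\ (\tfrac92,-2),\ (6,-\tfrac12).$$

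For $i\le3$, put $f(y_i)=-\frac54$ and define $f$ on $[y_{i+1},y_i]$ by (13). Then $f^*=\frac12$.

Since $f\le0$ at the integers, $T$ must split every tooth higher than $\frac12$. The tooth on $[0,y_i]$, $i\le3$, has peak point $y_{i+1}-\frac38$. So $T$ evaluates $f$ at $y_1,\dots,y_4$ and then, by bisection, at all multiples of 3 in $[0,6q]$. The resulting teeth have height 1. Each interval $[6i+3,6i+6]$ needs a further point. Each interval $[6i,6i+3]$ needs two, since one leaves a tooth of height $\frac34$. Hence $n_T\ge5q$.

Algorithm $P$ splits its leftmost tooth successively at $y_i-3i/8$, $i=1,\dots,4$. By (14), each of the four teeth created on the right is split at most once, the new teeth being lower than $f^*$. To the left of $y_4-\frac32$, (2) shows inductively that the teeth higher than 1 have their peak points among the minimizers $6i-\frac32$. The other teeth there have height 1, and their peak points are global maximizers. As soon as one of these is split, $P$ stops. Hence $n_P\le2+3+4+q+1$.

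(b) Let $y_i=32q/2^i$ for $0\le i\le3$, $N-1=y_0$ and $z=12q$. On $[0,y_3]=[0,4q]$, let $f$ have period 4 and interpolate $(0,-1),(1,0),(3,0),(4,-1)$. On $[y_3,y_0]$, let $f$ be the maximum of the five functions $\eta-|x-\xi|$ with

$$(\xi,\eta)=(y_3+1,0),\ (y_2+\tfrac23,\tfrac13),\ (z,\tfrac12),\ (y_1+\tfrac13,0),\ (y_0,-\tfrac13).$$

Then $f(y_i)=-\frac13$ for $i\le2$, and $z$ is the only global maximizer.

The tooth on $[0,y_i]$, $i\le2$, has peak point $y_{i+1}+\frac13$, so $T$ evaluates $f$ at $y_1,y_2,y_3$. The tooth on $[y_2,y_1]$ is higher than 1 and has peak point $z$. Thus $T$ finds $f^*=\frac12$, and splits only teeth higher than 1. In $[0,4q]$ it uses only the multiples of 4. By (14), each of the four teeth delimited by $y_3,y_2,z,y_1,y_0$ is split at most once. Hence $n_T\le(q+1)+3+1+4$.

Algorithm $P$ splits its leftmost tooth at $y_1+\frac13$, $y_2+\frac23$ and $y_3+1$. The tooth between the first two of these points is split at $z+\frac13$. The new tooth above $z$ satisfies (13) with $\xi=y_2+\frac23$ and $\xi'=z$. It is split at a point other than $z$, into teeth of height at most $\frac12$. So $f_{\rm opt}<\frac12$ as long as $F_{\rm opt}\ge1$, and $P$ must split every tooth of height at least 1. The sides of its leftmost tooth pass through $(1,0)$ and $(4q+1,0)$. By bisection it evaluates $f$ at all odd, and then all even, integers in $[2,4q+1]$. Hence $n_P\ge4q$. □

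The slower implementation in [3], which maximizes $F$ over all passive points, is also subject to the lower bound 5 when started at passive points; we claim no upper bound for it. The functions used in Theorems 1 and 4 have slopes $\pm L$ on part of the interval. The best ratios for randomized algorithms, and for functions whose slopes stay well below $L$, are not determined here.
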